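# ON THE NON-UNIQUENESS SETS OF MONOTONE EQUATIONS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a real reflexive Banach space with dual $Y$, and let $F:X\to Y$ be continuous and monotone. We are concerned with the set of right-hand sides $u$ for which $F(x)=u$ has more than one solution. Minty [8] set out to recover for such equations the conclusions which the variational method gives when $F$ is the derivative of a convex function. He showed that the solution sets are closed and convex, and he regarded the uniqueness properties of the two kinds of equation as essentially the same. Our object is to show that these properties differ whenever $X$ is infinite-dimensional.

Passing to the inverse, one asks how large the set can be on which a monotone operator is multivalued. This set is meager in a separable space (Zarantonello [18]) and in an Asplund space (Kenderov [6]). In a separable space, Zajíček [16] covered it by countably many Lipschitz hypersurfaces. For subdifferentials of continuous convex functions on such a space he found the exact answer [17]: a set lies in the set of multivaluedness of some such subdifferential if and only if it is covered by countably many *δ-convex* hypersurfaces, that is, graphs of differences of convex functions. Veselý [14], [15] narrowed the gap by proving finite-convexity properties for the hypersurfaces which occur in the monotone case. These papers leave open whether δ-convex hypersurfaces suffice for all monotone operators.

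We answer this question in the negative in every infinite-dimensional Banach space. For any finite $k\ge1$ we construct a closed $C^1$ surface $\Gamma$ of codimension $k$ which meets each δ-convex hypersurface in a relatively nowhere dense set, although a maximal monotone operator has a $k$-dimensional value at every point of $\Gamma$. For the same $\Gamma$, and for any prescribed $N$, the operator can be taken $N$-cyclically monotone. Thus no finite part of Rockafellar's characterization of subdifferentials [11] yields their uniqueness properties. In an Asplund space, every continuous convex function is even Fréchet differentiable at the generic point of $\Gamma$. In separable Hilbert space $k$ may be infinite, and subdifferentials are at most single-valued almost everywhere for a fixed probability measure on $\Gamma$. Nothing is asserted about the covering problem in finite dimensions.

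The construction is made first in Euclidean spaces of large dimension, and the pieces are then assembled into a set-valued operator. The equation $F(x)=u$ is taken up again in Section 6.

**2. Preliminaries.** All spaces are real. A *cycle* of length $N$ is a list $\mathbf z=(z_1,\dots,z_N)$, with $z_{N+1}=z_1$. A set-valued operator $T$ from a Banach space $Y$ to $Y^*$ is *$N$-cyclically monotone* if
$$\sum_{i=1}^N\langle u_i-u_{i+1},\xi_i\rangle\ge0$$
for all cycles $(u_i)$ of length $N$ and all $\xi_i\in T(u_i)$. The case $N=2$ is monotonicity. The property passes to smaller $N$, to sums and to inverses. It holds for all $N$ exactly when $T$ is contained in the subdifferential $\partial\Phi$ of a *closed* (proper and lower semicontinuous) convex function [11].

A *δ-convex hypersurface in the direction $v$* is the zero set of a function $D=\Psi_1-\Psi_2$, where $\Psi_1,\Psi_2$ are continuous and convex on $Y$ and
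$$D(u+tv)=D(u)-t\qquad(u\in Y,\ t\in\mathbb R).\tag{1}$$
Equivalently, it is the graph of a difference of continuous convex functions over a closed hyperplane complementary to $v$.

Let $Z$ be a Banach space and $W$ a Hilbert space. For $f:Z\to Z^*$ and a $C^1$ map $g:Z\to W$, put
$$C(f;\mathbf z)=\sum_i\langle z_i-z_{i+1},f(z_i)\rangle,\qquad R(g;\mathbf z)=\sum_i\big|g(z_{i+1})-g(z_i)-g'(z_i)(z_{i+1}-z_i)\big|.$$
We say that $f$ *$N$-controls* $g$ if $C(f;\mathbf z)\ge R(g;\mathbf z)$ for all cycles of length $N$. By repeating vertices one sees that this too passes to smaller $N$.

In $\mathbb R^n$, the symbol $a\otimes b$ denotes the map $y\mapsto\langle b,y\rangle a$, and $A:B$ is the trace inner product of matrices. Lebesgue measure is written $|\cdot|$. We use the following facts.

(A) The distributional Hessian of a convex function on an open convex subset of $\mathbb R^n$ is a positive semidefinite matrix measure. At almost every point the function has a second-order Taylor expansion, whose Hessian is the density of the absolutely continuous part of this measure [5, §§6.3–6.4].

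(B) If $Z$ is infinite-dimensional, then for each $n$ there is a linear map $Q:Z\to\mathbb R^n$ with $\|Q\|\le1$ under which the open unit ball covers the open Euclidean ball of radius $1/2$. This is Dvoretzky's theorem [4] applied to $Z^*$.

(C) If $Z$ is an Asplund space, in particular if it is reflexive, then every nonempty bounded set $S\subset Z^*$ has nonempty slices $\{\zeta\in S:\langle v,\zeta\rangle>a\}$, with $v\in Z$, of arbitrarily small diameter [10, Chapter 2].

(D) For a closed convex $\Phi$ and large integers $m$, the function $\Phi_m(u)=\inf_{u'}(\Phi(u')+m\|u-u'\|)$ is convex and Lipschitz. Each $\xi\in\partial\Phi(u)$ with $\|\xi\|\le m$ belongs to $\partial\Phi_m(u)$. If $\Phi$ is finite and continuous, it agrees near any given point with some $\Phi_m$.

**3. Finite-dimensional lemmas.** We shall build a function which is $N$-controlled by a map uniformly close to the identity, but which is a difference of convex functions only if these are very large.

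LEMMA 1. *Let $O\subset\mathbb R^n$ be a nonempty bounded open set, $e$ a unit vector, and $0<\alpha<1$. There are smooth functions $w_\kappa,h_\kappa,s_\kappa$ $(\kappa=1,2,\dots)$, supported in one compact subset of $O$, with $|s_\kappa|\le1$ and such that:*

(i) *$w_\kappa$, $\nabla h_\kappa$, $\nabla w_\kappa-s_\kappa e$ and $D^2h_\kappa-s_\kappa\,e\otimes e$ tend uniformly to zero;*

(ii) *for large $\kappa$ there are disjoint open sets $O^+,O^-\subset O$, of total measure greater than $(1-\alpha)|O|$, with $\nabla w_\kappa=\pm e$ and $D^2h_\kappa=\pm e\otimes e$ on $O^\pm$.*

*Proof.* Take a smooth $\sigma:\mathbb R\to[-1,1]$ of period $1$ and mean zero which, in each period, equals $+1$ and $-1$ on two open intervals of total length greater than $1-\alpha/2$. Take periodic $\sigma_1,\sigma_2$ with $\sigma_2'=\sigma_1$ and $\sigma_1'=\sigma$. Let $\chi\in C_c^\infty(O)$, $0\le\chi\le1$, equal $1$ on an open set of measure greater than $(1-\alpha/2)|O|$. With $t=\kappa\langle e,z\rangle$, put
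$$s_\kappa=\chi\,\sigma(t),\qquad w_\kappa=\kappa^{-1}\chi\,\sigma_1(t),\qquad h_\kappa=\kappa^{-2}\chi\,\sigma_2(t).$$
Differentiation gives (i). Statement (ii) holds because rapidly oscillating periodic functions converge weakly to their means. ∎

LEMMA 2. *Let $N\ge2$ and $L>0$. For some $n$ there exist a vector field $p$, a real function $g$ and a symmetric matrix field $B$ on $\mathbb R^n$, all smooth, $\mathbb Z^n$-periodic and zero near the boundary of the unit cube, such that:*

(i) *$\mathrm{id}+p$ $N$-controls $g$;*

(ii) *$A=2I+B$ is positive semidefinite, and $\sum_{a,b}\partial_a\partial_bB_{ab}=0$;*

(iii) *$|A:D^2g|\ge Ln$ on at least half of the unit cube.*

*Proof.* Put $\varepsilon=(48N)^{-2}$ and $\lambda_k=(1+\varepsilon)^k$. Choose $m$ with $\lambda_m\ge2L$, and let $n=2^m$. For a symmetric matrix $\Lambda\ge I$ write
$$|x|_\Lambda^2=\langle\Lambda x,x\rangle,\qquad E_\Lambda(\mathbf z)=\sum_i|z_{i+1}-z_i|_\Lambda^2,\qquad E=E_I.$$
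All cycles in this proof have length $N$.

*Step 1: a local estimate.* Suppose that throughout some ball a smooth map $f$ satisfies
$$|\langle(Df-\Lambda)x,y\rangle|\le6\sqrt\varepsilon\,|x|_\Lambda|y|_\Lambda\qquad(x,y\in\mathbb R^n).\tag{2}$$
Then every cycle in that ball satisfies
$$C(f;\mathbf z)\ge\tfrac38E_\Lambda(\mathbf z).\tag{3}$$
Indeed $C(\Lambda;\mathbf z)=\frac12E_\Lambda(\mathbf z)$, while for $\varphi=f-\Lambda$ we have
$$|C(\varphi;\mathbf z)|=\Big|\sum_i\langle z_i-z_{i+1},\varphi(z_i)-\varphi(z_1)\rangle\Big|\le\frac1{8N}\Big(\sum_i|z_{i+1}-z_i|_\Lambda\Big)^2\le\tfrac18E_\Lambda(\mathbf z).$$

*Step 2: the matrices to be used.* Let $\mathbb R^n=V_0\supset V_1\supset\dots\supset V_k$ be subspaces with $\dim V_i=2^{m-i}$. Let $P_i$ be the orthogonal projection on $V_i$, and put $P_i'=P_i-P_{i+1}$. Let $U_i$ map $V_i\ominus V_{i+1}$ isometrically onto $V_{i+1}$ and vanish on the orthogonal complement of $V_i\ominus V_{i+1}$. Define
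$$\begin{aligned}\Lambda&=I+\varepsilon\sum_{i<k}\lambda_iP_{i+1}=\lambda_kP_k+\sum_{i<k}\lambda_iP_i',\\ M&=\Lambda+\varepsilon\sum_{i<k}\lambda_i\,(U_i-U_i^{T}-P_i').\end{aligned}\tag{4}$$
The two expressions for $\Lambda$ give
$$\varepsilon\sum_{i<k}\lambda_i|P_{i+1}y|^2\le|y|_\Lambda^2,\qquad\sum_{i<k}\lambda_i|P_i'x|^2\le|x|_\Lambda^2.$$
Since $|\langle U_ix,y\rangle|\le|P_i'x|\,|P_{i+1}y|$, the Cauchy–Schwarz inequality yields
$$|\langle(M-\Lambda)x,y\rangle|\le(2\sqrt\varepsilon+\varepsilon)|x|_\Lambda|y|_\Lambda\le3\sqrt\varepsilon\,|x|_\Lambda|y|_\Lambda.\tag{5}$$
The essential point is that this bound does not depend on $k$, although $\lambda_k\to\infty$.

*Step 3: the induction.* For $k=0,\dots,m$ we construct smooth periodic $p$ and $B$, zero near the boundary of the unit cube and satisfying (ii). We also construct finitely many disjoint open subsets of the cube, called *cells*, of total measure greater than $1/2$. With $f=\mathrm{id}+p$ we require:

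(a) on each cell, $Df$ is a constant matrix $M$ of the form (4), and $A=I+2^kP_k$, the subspaces and isometries depending on the cell;

(b) there is $c>1/4$ such that $C(f;\mathbf z)\ge cE(\mathbf z)$ for all cycles in $\mathbb R^n$.

For $k=0$ take $p=0$, $B=0$, and the open cube as the only cell.

Let $k<m$, and let $O$ be a cell. Choose an orthonormal basis of $V_k$ arranged in pairs $e_l,e_l'$. Let $w_l,s_l$ be given by Lemma 1 for $O$ and $e_l$, with $\alpha$ small and then $\kappa$ large. Add to $p$ the field
$$q=2\varepsilon\lambda_k\sum_lw_l\,e_l',$$
and add to $B$ the field $2^k\sum_lB_l$, where
$$B_l=(\partial_{e_l}w_l)(e_l\otimes e_l'+e_l'\otimes e_l)-2(\partial_{e_l'}w_l)\,e_l\otimes e_l.$$
Do this in every cell, and extend periodically.

The double divergence of $B_l$ is $2\partial_{e_l}^2\partial_{e_l'}w_l-2\partial_{e_l}^2\partial_{e_l'}w_l=0$. On $O$ the new matrix $A$ differs by a uniformly small amount from
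$$I+2^k\sum_l\big(e_l\otimes e_l+e_l'\otimes e_l'+s_l(e_l\otimes e_l'+e_l'\otimes e_l)\big),\tag{6}$$
and this is at least $I$. So (ii) persists for large $\kappa$.

The new cells are the nonempty intersections $\bigcap_lO_l^{\pm}$, one for each choice of signs. Their total measure exceeds $1/2$ if $\alpha$ is small. On such a cell $\nabla w_l=s_le_l$ exactly, with constant $s_l=\pm1$. Put
$$d_l=(e_l+s_le_l')/\sqrt2,\qquad b_l=(e_l-s_le_l')/\sqrt2,$$
and let $V_{k+1}=\operatorname{span}\{d_l\}$ and $U_k=\sum_ld_l\otimes b_l$. Then $A$ equals (6), which is $I+2^{k+1}P_{k+1}$. Moreover
$$Dq=\varepsilon\lambda_k\sum_l(d_l-b_l)\otimes(d_l+b_l)=\varepsilon\lambda_k\,(P_{k+1}+U_k-U_k^T-P_k').$$
This proves (a) at level $k+1$.

To prove (b), let $\Lambda$ be the matrix of the old cell $O$. Throughout $O$,
$$|\langle Dq\,x,y\rangle|\le2\varepsilon\lambda_k|P_kx|\,|P_ky|+o(1)|x|\,|y|\le3\varepsilon\,|x|_\Lambda|y|_\Lambda$$
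for large $\kappa$. By (5), $f+q$ satisfies (2) on $O$.

The fields $q$ are supported in a closed periodic set $K$ independent of $\kappa$. There is $\delta>0$ such that the $\delta$-ball about any point of $K$ lies in an old cell or in a translate of one. If a cycle has perimeter less than $\delta$ and has a vertex in $K$, then (3) gives $C(f+q;\mathbf z)\ge\frac38E(\mathbf z)$. If it has no vertex in $K$, then $C(q;\mathbf z)=0$. If its perimeter $\ell$ is at least $\delta$, then
$$\ell\le\ell^2/\delta\le NE(\mathbf z)/\delta,\tag{7}$$
so that $|C(q;\mathbf z)|\le\|q\|_\infty NE(\mathbf z)/\delta$. Since $\|q\|_\infty\to0$, condition (b) persists for large $\kappa$, with a new constant $c>1/4$.

*Step 4: the function $g$.* On a cell of level $m$ the space $V_m$ is spanned by a unit vector $d$. There $A=I+n\,d\otimes d$ and $\Lambda\ge\lambda_m\,d\otimes d$. Put $g=\frac12\lambda_mh_\kappa$ on this cell, where $h_\kappa$ comes from Lemma 1 for the direction $d$. Let $g$ vanish on the rest of the cube, and extend it periodically. For small $\alpha$ and large $\kappa$ we have
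$$|A:D^2g|=\tfrac12\lambda_m(n+1)\ge Ln$$
on at least half of the cube. This is (iii).

For large $\kappa$ we also have $|\langle D^2g\,x,x\rangle|\le\frac34|x|_\Lambda^2$ on each cell. Choose $K$ and $\delta$ for the supports of $g$ as before. A cycle of perimeter less than $\delta$ with a vertex in $K$ satisfies
$$R(g;\mathbf z)\le\tfrac38E_\Lambda(\mathbf z)\le C(f;\mathbf z),$$
by Taylor's formula, (5) and (3). A cycle with no vertex in $K$ has $R(g;\mathbf z)=0$. For a cycle of perimeter at least $\delta$, (7) and (b) give
$$R(g;\mathbf z)\le2\|\nabla g\|_\infty NE(\mathbf z)/\delta\le\tfrac14E(\mathbf z)\le C(f;\mathbf z)$$
when $\kappa$ is large. This proves (i). ∎

LEMMA 3. *Given $N\ge2$ and $r,H>0$, there are $n$ and $\Theta>0$ with the following property. For every $\tau>0$ there exist smooth maps $p:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R$ and a number $\eta>0$ such that:*

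(i) *$|p|,|g|,|\nabla g|\le\tau$ and $\|D^2g\|\le\Theta$ everywhere, and $\mathrm{id}+p$ $N$-controls $g$;*

(ii) *if $\psi_1,\psi_2$ are convex on any open ball of radius $r$, with $|\psi_1|,|\psi_2|\le H$, then the set where $|\psi_1-\psi_2-g|\le\eta$ fills less than $7/8$ of the concentric ball of radius $r/2$.*

*Proof.* Apply Lemma 2 with $L>256H/r^2$, and put $\Theta=\sup\|D^2g\|$. Replace $p,g,B$ by
$$\rho\,p(z/\rho),\qquad\rho^2g(z/\rho),\qquad B(z/\rho).$$
This preserves $\Theta$ and the conclusions of Lemma 2, now for the cubes of a grid of mesh $\rho$. Take $\rho$ so small that (i) holds and that the grid cubes contained in any ball of radius $r/2$ fill at least half of that ball.

We first prove (ii) with $\eta=0$. Let $\Omega$ be the ball of radius $r/2$, and suppose that $\psi_1-\psi_2=g$ on a set $S\subset\Omega$ with $|S|\ge\frac78|\Omega|$. Put $\psi=\psi_1+\psi_2$. By (A), at almost every density point of $S$ the second-order Taylor polynomials of $\psi_1-\psi_2$ and $g$ exist and coincide. Since $A\ge0$, the nonnegative measure $A:D^2\psi$ therefore has density at least $|A:D^2g|$ almost everywhere on $S$.

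Let $\Omega_0$ be the union of the open grid cubes contained in $\Omega$. The inequality $|A:D^2g|\ge Ln$ holds on a subset of $\Omega_0$ of measure at least $|\Omega|/4$, hence on a subset of $\Omega_0\cap S$ of measure at least $|\Omega|/8$. In each cube $B$ has compact support and zero double divergence, so $B:D^2\psi$ has integral zero there. Consequently
$$2\,\Delta\psi(\Omega)\ge2\,\Delta\psi(\Omega_0)=\int_{\Omega_0}A:D^2\psi\ge Ln|\Omega|/8.$$
On the other hand $|\psi|\le2H$ on the larger ball, so $|\nabla\psi|\le8H/r$ on $\Omega$. Mollification and the divergence theorem give
$$\Delta\psi(\Omega)\le\frac{8H}r\cdot\frac{2n}r\,|\Omega|.$$
Thus $L\le256H/r^2$, a contradiction.

Now suppose that (ii) fails for every $\eta=1/j$. By periodicity we may assume that the centers of the offending balls converge. Along a subsequence, the bounded convex functions $\psi_1^{j},\psi_2^{j}$ converge locally uniformly on the limit ball. The points which belong to infinitely many of the sets in question fill at least $7/8$ of the smaller limit ball. At these points the difference of the limits equals $g$, and this has just been excluded. ∎

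**4. Main theorem.** Let $Y=Z\times W$, with norm $\|z\|+|w|$, where $Z$ is an infinite-dimensional Banach space and $W\ne\{0\}$ is a separable Hilbert space. Every infinite-dimensional Banach space is isomorphic to such a product, with $W$ of any prescribed finite positive dimension. Fix a positive nondecreasing function $\omega$ on $(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\to0$. Fix also an orthonormal basis of $W$, and a sequence $v_1,v_2,\dots$ of basis vectors in which each basis vector occurs infinitely often.

For $j=1,2,\dots$ in turn, apply Lemma 3 with
$$N=j+1,\qquad r=1/j,\qquad H=H_j=j\,2^j\Big(1+\sum_{i<j}\Theta_i\Big).$$
This gives $n_j$ and $\Theta_j$. Choose $0<\tau_j\le1$ so small that
$$\tau_j\le2^{-i}\eta_i/i\quad(i<j),\qquad\min(\Theta_jt,2\tau_j)\le\omega(t)\quad(t>0),\tag{8}$$
and obtain $p_j,g_j,\eta_j$. Take $Q_j:Z\to\mathbb R^{n_j}$ as in (B).

When $Z$ is a separable Hilbert space, which we call *the Hilbert case*, we identify $Z$ with the Hilbert sum of the spaces $\mathbb R^{n_j}$ and let $Q_j$ be the coordinate projections. We then let $\nu$ be the product of the uniform probability measures on the balls $\{|y|\le1/(2j)\}\subset\mathbb R^{n_j}$. It has compact support in $Z$. A subset of $Z$ will be called *small* if it is meager and, in the Hilbert case, also $\nu$-null.

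Define
$$G(z)=\sum_j2^{-j}g_j(Q_jz)\,v_j,\qquad\gamma(z)=(z,G(z)),\qquad\Gamma=\gamma(Z).$$
The series and its derivative converge uniformly. Thus $G$ is $C^1$ and Lipschitz, and by (8),
$$\|G'(z)-G'(z')\|\le\omega(\|z-z'\|)\qquad(z\ne z').\tag{9}$$

LEMMA 4. *For each $N\ge2$ there is an everywhere-defined maximal monotone operator $T$ from $Y$ to $Y^*$ which is $N$-cyclically monotone, is single-valued off $\Gamma$, and has as its value at each point of $\Gamma$ an affine copy of the unit ball of $W$.*

*Proof.* Put $f_j=\mathrm{id}+p_j$ if $j+1\ge N$, and $f_j=\Theta_j\,\mathrm{id}$ otherwise. In both cases $f_j$ $N$-controls $g_j$. Hence the continuous map $f=\sum_j2^{-j}Q_j^*f_jQ_j$ $N$-controls $G$.

Let $\operatorname{Sgn}$ be the subdifferential of the norm of $W$. Its value is the unit ball at $0$ and a single point elsewhere. Define
$$T(z,w)=\{(f(z)-G'(z)^*s,\ s):\ s\in\operatorname{Sgn}(w-G(z))\}.$$
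The values of $T$ are as stated. Take a cycle $u_i=(z_i,w_i)$ and elements $\xi_i\in T(u_i)$ with second components $s_i$. Put $y_i=w_i-G(z_i)$. Since $|s_i|\le1$,
$$\sum_i\langle u_i-u_{i+1},\xi_i\rangle\ge C(f;\mathbf z)-R(G;\mathbf z)+\sum_i\langle y_i-y_{i+1},s_i\rangle\ge0.$$

For maximality, let $(u,\xi)$ be monotonically related to the graph of $T$, and let $v\in Y$. For $t>0$ and $\xi_t\in T(u+tv)$ we have $\langle v,\xi_t-\xi\rangle\ge0$. Along a sequence $t\to0$ the second components of $\xi_t$ converge weakly, and so $\xi_t$ converges weak* to some $\xi_0\in T(u)$. Thus $\langle v,\xi\rangle\le\langle v,\xi_0\rangle$. Since $v$ is arbitrary and $T(u)$ is convex and weak* compact, $\xi\in T(u)$. ∎

LEMMA 5. *Let $e$ be a basis vector of $W$. Suppose that $\Psi_1,\Psi_2$ are Lipschitz convex functions on $Y$, and that $D=\Psi_1-\Psi_2$ satisfies (1) with $v=(0,e)$. Then $S=\{z:D(\gamma(z))=0\}$ is small.*

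*Proof.* The set $S$ is closed. Suppose that it contains an open ball $\Omega$ with center $z_0$ and radius $\rho\le1$. Let $L$ be a Lipschitz constant for $\Psi_1$ and $\Psi_2$. Take a large $j$ with $v_j=e$, and put
$$G_j(z)=\sum_{i<j}2^{-i}g_i(Q_iz)v_i,\qquad q(z)=\tfrac12\sum_{i<j}2^{-i}\Theta_i|Q_i(z-z_0)|^2.$$
By (8), the terms of $G$ with index greater than $j$ have a sum of norm at most $2^{-j}\eta_j/j$. So for $j\ge2L$, (1) gives
$$|D(z,G_j(z))-2^{-j}g_j(Q_jz)|\le2^{-j}\eta_j\qquad(z\in\Omega).\tag{10}$$

For $c\in W$ with $|c|\le L$, the function $\langle c,G_j\rangle+Lq$ is convex. Each $\Psi_l$ is a supremum of $L$-Lipschitz affine functions. Therefore
$$\varphi_l(z)=\Psi_l(z,G_j(z))+Lq(z)\qquad(l=1,2)$$
is convex. Since $|G_j|\le1$, we have $2^j|\varphi_l|\le H_j$ on $\Omega$ for all large $j$.

When $1/j\le\rho/2$, the set $Q_j\Omega$ contains the open ball of radius $1/j$ about $Q_jz_0$. On that ball define
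$$\psi_l(y)=2^j\inf\{\varphi_l(z):z\in\Omega,\ Q_jz=y\}.$$
These functions are convex and bounded by $H_j$. As $g_j\circ Q_j$ is constant on the fibers of $Q_j$, (10) gives $|\psi_1-\psi_2-g_j|\le\eta_j$ on the whole ball. This contradicts Lemma 3. Hence $S$ is nowhere dense.

In the Hilbert case, suppose that $\nu(S)>0$. The conditional probability of $S$, given the first $j-1$ coordinates, tends to $1$ almost everywhere on $S$. By Fubini's theorem, for every large $j$ we can therefore fix all coordinates except the $j$th, within their balls, so that the resulting section of $S$ fills more than $7/8$ of the ball $|y|\le1/(2j)$.

Take such a $j$ with $v_j=e$, and let $z(y)$ be the point with these fixed coordinates and with $j$th coordinate $y$. Then $G(z(y))=w_0+2^{-j}g_j(y)e$, where $w_0$ is independent of $y$ and $|w_0|\le1$. The convex functions $\psi_l(y)=2^j\Psi_l(z(y),w_0)$ are bounded by $H_j$ on $|y|<1/j$ if $j$ is large. By (1), their difference equals $g_j$ on the section. This again contradicts Lemma 3. ∎

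LEMMA 6. *Let $\Phi$ be a Lipschitz convex function on $Y$. For all $z$ outside a small set, the elements of $\partial\Phi(\gamma(z))$ have a common restriction to $W$.*

*Proof.* Fix a basis vector $e$ of $W$, regarded as a vector of $Y$, and rationals $a<b$. Let $S$ be the set of $z$ for which $\partial\Phi(\gamma(z))$ contains functionals taking the values $a$ and $b$ at $e$. Subdifferentials are convex sets, so it suffices to show that each such $S$ is small. Assume $S\ne\emptyset$.

Put $\ell(z,w)=\langle w,e\rangle$, and for $s=a,b$ define
$$\Phi^s(u)=\inf_{t\in\mathbb R}\,(\Phi-s\ell)(u+te).$$
At points of $\gamma(S)$ the infimum is attained at $t=0$. Hence $\Phi^s$ is finite somewhere, and so is a Lipschitz convex function. It is invariant under translation along $e$. The function
$$D=\frac{\Phi^a}{b-a}-\Big(\frac{\Phi^b}{b-a}+\ell\Big)$$
satisfies (1) with $v=e$ and vanishes on $\gamma(S)$. Lemma 5 now applies. ∎

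It remains to treat the directions tangent to $\Gamma$. Here we use only that $G$ is $C^1$ and Lipschitz.

LEMMA 7. *Let $\Phi$ be a Lipschitz convex function on $Y$, and put $\Sigma(z)=\gamma'(z)^*\,\partial\Phi(\gamma(z))\subset Z^*$.*

(i) *For each $v\in Z$, the set of $z$ at which two elements of $\Sigma(z)$ differ on $v$ is meager. In the Hilbert case it is also $\nu$-null if $v$ belongs to one of the summands $\mathbb R^{n_j}$.*

(ii) *If $Z$ is an Asplund space, then $\Phi\circ\gamma$ is Fréchet differentiable outside a meager set.*

*Proof.* Let $\alpha(z)$ and $\beta(z)$ be the minimum and maximum of $\langle v,\zeta\rangle$ over $\zeta\in\Sigma(z)$. The directional derivative of $\Phi$ is jointly upper semicontinuous in the point and the direction. So $\beta$ is upper semicontinuous and $\alpha$ is lower semicontinuous.

Apply the monotonicity of $\partial\Phi$ at $\gamma(z+tv)$ and $\gamma(z)$. The subgradients are bounded, and both $(\gamma(z+tv)-\gamma(z))/t$ and $\gamma'(z+tv)v$ tend to $\gamma'(z)v$. We obtain
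$$\liminf_{t\downarrow0}\alpha(z+tv)\ge\beta(z).\tag{11}$$
For rationals $a<b$, each point of the closed set $\{\alpha\le a,\ \beta\ge b\}$ is therefore isolated from the right along the direction $v$. Thus this set meets each line parallel to $v$ in a countable set. It follows that it is nowhere dense and, by Fubini's theorem, that it is $\nu$-null in the case specified. This proves (i).

For (ii), let $O\subset Z$ be nonempty and open, and let $\epsilon>0$. By (C), some nonempty slice $\{\zeta\in\Sigma(O):\langle v,\zeta\rangle>a\}$ has diameter less than $\epsilon$. For this $v$, the open set $O\cap\{\alpha>a\}$ is nonempty by (11), and $\Sigma$ maps it into the slice. Consequently, outside a meager set, $\Sigma(z)$ is a single point $\zeta$, and the images of shrinking neighborhoods of $z$ have diameters tending to zero. At such a point the subgradient inequalities give, for $\zeta'\in\Sigma(z+h)$,
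$$\langle h,\zeta\rangle-o(\|h\|)\le\Phi(\gamma(z+h))-\Phi(\gamma(z))\le\langle h,\zeta'\rangle+o(\|h\|).$$
Since $\zeta'\to\zeta$ in norm, (ii) follows. ∎

THEOREM 1. (Main Theorem) *Let $Y=Z\times W$, where $Z$ is an infinite-dimensional Banach space and $W$ is a nonzero separable Hilbert space of finite or infinite dimension. Let $\omega$ be positive and nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a Lipschitz $C^1$ map $G:Z\to W$, satisfying (9), whose graph $\Gamma$ has the following properties.*

(i) *For every $N\ge2$, some everywhere-defined maximal monotone operator on $Y$ is $N$-cyclically monotone and is multivalued exactly on $\Gamma$. Its values there are affine copies of the unit ball of $W$.*

(ii) *Every δ-convex hypersurface meets $\Gamma$ in a set nowhere dense in $\Gamma$. Hence no nonempty relatively open part of $\Gamma$ is covered by countably many such hypersurfaces.*

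(iii) *Suppose that $Z$ is separable, or that $Z$ is an Asplund space and $\dim W<\infty$. Then for every closed convex $\Phi$ on $Y$, the set $\partial\Phi(u)$ has at most one element for all $u\in\Gamma$ outside a meager subset of $\Gamma$. In the second case, every continuous convex function on $Y$ is Fréchet differentiable at all points of $\Gamma$ outside a meager subset.*

(iv) *If $Z$ is a separable Hilbert space, there is a compactly supported probability measure $\mu$ on $\Gamma$ such that, for every closed convex $\Phi$, the set $\partial\Phi(u)$ has at most one element for $\mu$-almost every $u$.*

*Proof.* Statement (i) is Lemma 4. For the rest, note that $\gamma$ is a homeomorphism of $Z$ onto $\Gamma$, and that every vector of $Y$ splits as
$$(v,w)=\gamma'(z)v+(0,\,w-G'(z)v).\tag{12}$$
By Lemma 6, Lemma 7(i) and (D), for any closed convex $\Phi$ and any fixed vector of $Y$, the subgradients of $\Phi$ at $\gamma(z)$ agree on that vector for all $z$ outside a meager set.

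Let $\{\Psi_1=\Psi_2\}$ be a δ-convex hypersurface in a direction $v\in Y$, and put $\Phi=\max(\Psi_1,\Psi_2)$. At any point $u$ of the hypersurface,
$$\Phi(u+tv)=\Psi_2(u+tv)+\max(-t,0).$$
So two subgradients of $\Phi$ at $u$ differ on $v$. The intersection with $\Gamma$ is therefore meager in $\Gamma$. It is also closed, and Baire's theorem gives (ii).

If $Z$ is separable, we obtain (iii) by using a countable dense set of vectors. In the Hilbert case, use bases of $W$ and of the summands $\mathbb R^{n_j}$. The exceptional sets are then $\nu$-null, and (iv) holds with $\mu$ the image of $\nu$ under $\gamma$.

Finally let $Z$ be Asplund and $\dim W<\infty$. By (D) it suffices to prove generic Fréchet differentiability for a Lipschitz convex $\Phi$. Take $z$ outside the exceptional sets of Lemmas 6 and 7(ii), and put $u=\gamma(z)$. Since $\Phi$ is Lipschitz, its restriction to $u+\gamma'(z)Z$ is Fréchet differentiable at $u$. So is its restriction to the finite-dimensional flat $u+W$. The convex function
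$$\theta(h)=\Phi(u+h)+\Phi(u-h)-2\Phi(u)$$
satisfies $0\le\theta(h_1+h_2)\le\frac12\theta(2h_1)+\frac12\theta(2h_2)$. By (12), $\theta(h)=o(\|h\|)$ on all of $Y$, which means that $\Phi$ is Fréchet differentiable at $u$. ∎

**5. Remarks on the main theorem.**

REMARK 1. The operator in (i) must depend on $N$. An operator which is $N$-cyclically monotone for all $N$ lies in a subdifferential, and by Lemma 6 and (D) it cannot take the values of Lemma 4 throughout $\Gamma$.

REMARK 2. The derivative $G'$ can be made Hölder continuous with every exponent less than $1$. In Hilbert space the condition on $\omega$ cannot be relaxed to allow $\omega(t)=ct$. For if $G'$ is Lipschitz, each coordinate of $G$ becomes convex on adding a multiple of $\|z\|^2$, and then $\Gamma$ lies in a single δ-convex hypersurface.

REMARK 3. Take $W=\mathbb R$. Since $|C(G';\mathbf z)|\le R(G;\mathbf z)$, both $f+G'$ and $f-G'$ are $N$-cyclically monotone. Thus every infinite-dimensional Banach space carries a $C^1$ function whose derivative is, for each $N$, a difference of two continuous $N$-cyclically monotone maps. By Lemma 5, this function is not a difference of continuous convex functions on any ball, since on a smaller ball these would extend to Lipschitz convex functions on the whole space.

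**6. Applications.** We return first to the equation of the Introduction.

THEOREM 2. *Let $X$ be an infinite-dimensional reflexive Banach space, $Y=X^*$, and $k$ a positive integer. There is a closed $C^1$ surface $\Gamma\subset Y$ of codimension $k$ such that:*

(i) *for each $N\ge2$ there is a continuous $N$-cyclically monotone map $F:X\to Y$ for which $F(x)=u$ has exactly one solution when $u\notin\Gamma$, and a $k$-dimensional set of solutions when $u\in\Gamma$;*

(ii) *for every closed convex function $V$ on $X$, the variational equation $u\in\partial V(x)$ has at most one solution for all $u\in\Gamma$ outside a meager subset of $\Gamma$.*

*If $X$ is a separable Hilbert space, then $F$ can be taken nonexpansive, and $k$ may also be infinite.*

*Proof.* Write $Y=Z\times\mathbb R^k$, and take $\Gamma$ and $T$ from Theorem 1. The values of $T$ lie in $Y^*=X$. By [13] and [2], $Y$ has an equivalent norm which is smooth and locally uniformly convex. Let $J$ be the derivative of $\frac12\|\cdot\|^2$ for this norm. Since $T$ is maximal monotone, $T+J$ is surjective [12]. Put $F=(T+J)^{-1}$. This operator is everywhere defined and $N$-cyclically monotone.

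If $x_m\to x$, $u_m\in F(x_m)$ and $u\in F(x)$, then
$$(\|u_m\|-\|u\|)^2\le\langle u_m-u,Ju_m-Ju\rangle\le\langle u_m-u,x_m-x\rangle.$$
Hence $(u_m)$ is bounded and the middle term tends to zero. It follows that $\|u_m\|\to\|u\|$ and $\langle u_m,Ju\rangle\to\|u\|^2$, so local uniform convexity gives $u_m\to u$. Thus $F$ is single-valued and continuous. The solution set of $F(x)=u$ is $T(u)+Ju$, which proves (i).

The solution set of $u\in\partial V(x)$ is $\partial V^*(u)$, where $V^*$ is the conjugate function. So (ii) follows from Theorem 1(iii). In separable Hilbert space we may take $J$ to be the identity, which makes $F$ nonexpansive, and we may take $W$ infinite-dimensional. ∎

The measure in Theorem 1(iv) gives a statement about optimal transport for the cost $\|u-x\|^2$. A *plan from $\mu$* is a probability measure on $Y\times Y$ with first marginal $\mu$ and finite second moments. It is *optimal* if it has least cost among the plans with the same two marginals. Its support is $N$-cyclically monotone exactly when no permutation of the destinations of $N$ of its points lowers their total cost.

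THEOREM 3. *On an infinite-dimensional separable Hilbert space there is a compactly supported probability measure $\mu$ with the following two properties. Every optimal plan from $\mu$ is induced by a map. For every $N\ge2$, however, some plan from $\mu$ has $N$-cyclically monotone support and divides the mass at each point equally between two distinct destinations.*

*Proof.* Take $W=\mathbb R$, and $\mu$ as in Theorem 1(iv). An optimal plan is concentrated on a cyclically monotone set [1, Theorem 6.1.4], hence on the graph of a subdifferential. That subdifferential has at most one value at $\mu$-almost every point, so the plan is induced by a map.

For the second assertion, the choices $s=1$ and $s=-1$ in Lemma 4 give two continuous selections of $T$ on $\Gamma$ which differ everywhere. The average of the two plans which they induce has compact support in the graph of $T$. ∎

**7. Acknowledgement of sources.** Lemma 1, and its repeated use on sets where the gradient is constant, are standard devices of the theory of laminates; see Müller and Šverák [9]. Laminates were used to disprove integral inequalities by Conti, Faraco and Maggi [3]. Counterexamples on δ-convexity in Hilbert space were assembled from finite-dimensional pieces by Kopecká and Malý [7]. The argument of Lemma 6 goes back to Zajíček [17], and the slice argument of Lemma 7(ii) is adapted from the proof of Kenderov's theorem [6], [10].
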